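# More Particles Can Hurt: Sharp Error Rates for Recursive Monte Carlo Filters in Scalar Heavy-Tailed Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors and for every number $n$ of particles, the time-uniform expected total variation error of the recursive Monte Carlo filter in a class of scalar autoregressions observed in light-tailed additive noise. The state noise has regular tails, ranging from power law to exponential, and the autoregression function has bounded distortion. The error need not decrease in $n$. In a linear model with large slope $A$ and Student state noise, one particle gives an error of order $(\log A)/A$, while $A$ particles give an error of order one. We also show how far the Lipschitz condition in a convergence theorem of Lei and Bickel can be relaxed within this class. An unbounded slope can destroy convergence, however slowly it grows. For polynomial dynamics of degree at least two, convergence holds exactly when the state noise has no exponential moment, and the rate is then at best $1/\log n$.

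**Key words and phrases:** heavy tails, lower bound, particle filter, state space model, time-uniform convergence.

## 1 Introduction

Consider a real-valued state process $(X_i, i\ge0)$ and observations $(Y_i,i\ge1)$ given by

$$X_i=a(X_{i-1})+U_i,\qquad Y_i=X_i+V_i, \tag{1.1}$$

where $X_0$, the $U_i$, and the $V_i$ are independent, with densities $p_0$, $p_U$, and $p_V$. The optimal filter $p_{s|s}$ is the density of $X_s$ given $Y_1,\dots,Y_s$. The recursive Monte Carlo (RMC) filter of Künsch (2005), a form of the fully adapted particle filter (Pitt and Shephard (1999)), approximates it by a density $\hat p_{s|s}$ built from $n$ particles. We study

$$e_s(n)=E\|\hat p_{s|s}-p_{s|s}\|_{\rm tv},\qquad \mathcal E(n)=\sup_{s\ge1}e_s(n),$$

where $\|\cdot\|_{\rm tv}$ is the $L^1$ norm and the expectation covers both the data and the particles.

Lei and Bickel (2013) prove that if $a$ is Lipschitz, $p_U$ has exponential or heavier tails, and $p_V$ and $p_0$ have sufficiently lighter tails, then

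$$\mathcal E(n)\le c\theta n^{-1/2}+2P(|U_1|>\theta)\quad\text{for all }\theta>0. \tag{1.2}$$

The dynamics enter (1.2) only through an unspecified constant. The bound improves with more particles and deteriorates with heavier tails. We show that the actual error can behave in the opposite way in both respects.

Write $p_U(u)=p_U(0)e^{-H(|u|)}$, and let

$$\psi(t)=\begin{cases}\sqrt t,&0<t\le1,\\ (1+H(t))/t,&t>1.\end{cases} \tag{1.3}$$

Our results assume conditions (N1)–(N3) of Section 2. These cover Student, stretched exponential, and Laplace state noise, with Gaussian observation noise and $p_0=p_V$. For maps $a$ of bounded distortion, in the sense of (D1)–(D2) of Section 3, Theorem 5 gives

$$\mathcal E(n)\asymp\sup_{s\ge0}E\,\psi\!\left(\frac{1+|a'(X_s)|}{n}\right)\quad\text{for all }n\ge1. \tag{1.4}$$

The right side involves only the marginal laws of the state. When $H(t)=o(t)$, the function $\psi$ vanishes at infinity as well as at zero. There are three main consequences.

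1. For $a(x)=Ax$ with $A\ge1$, the error is of order $\psi(A/n)$ at every time (Theorem 6). With Student state noise, this model meets all the hypotheses of Lei and Bickel. Yet one particle is strictly better than $n$ particles for every $n$ between a constant and a constant multiple of $A^3/\log^2A$.

2. No weaker bound on the growth of $|a'|$ can replace the Lipschitz condition. A slope that tends to infinity arbitrarily slowly can give $\inf_n\mathcal E(n)>0$. If $H(t)=o(t)$, it can instead give $\liminf\mathcal E(n)=0<\limsup\mathcal E(n)$ (Theorem 8).

3. Fast growth can restore convergence. For every polynomial $a$ of degree at least two (Theorem 9),
$$\mathcal E(n)\asymp\frac1{\log n}\int_1^n\frac{1+H(t)}{t^2}\,dt .$$
This is of order $1/\log n$ for Student noise and of order one for Laplace noise.

The mechanism is as follows. When the slope $A$ is large, the predictive density is nearly flat on the scale of the observation noise, so the optimal filter is nearly the likelihood. The particles are mapped to points about $A/n$ apart. If this spacing is small, their mixture approximates the predictive density well. If it is large, every particle misses the observation, but a heavy tail is nearly flat far from its center, so the Bayes update still returns nearly the right answer. If it is of order one, the mixture has spurious bumps on the scale that the likelihood resolves.

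Earlier work mostly concerns upper bounds. Le Gland and Oudjane (2003) and Heine and Crisan (2008) treat truncated filters on non-compact spaces, and Douc, Moulines, and Ritov (2009) prove the stability estimate behind (1.2). Time averages are treated by van Handel (2009), and asymptotic variances by Whiteley (2013) and Douc, Moulines, and Olsson (2014). Del Moral, Gerber, and Jasra (2026) obtain the time-uniform rate $n^{-1/2}$ for time-homogeneous Feynman–Kac models under Lyapunov and ground state conditions. Del Moral and Gerber (2026) allow unstable dynamics, with conditions on the observation sequence and a logarithmic dependence on the horizon. Known negative results include weight collapse in high dimension (Bengtsson, Bickel, and Li (2008)) and the recurrence of large errors along a trajectory (Gerber (2025)). We know of no earlier two-sided estimate like (1.4), or of the three consequences above.

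We use several known ideas. That a heavy-tailed prior yields to a conflicting observation, while a Laplace prior keeps some influence, is classical; see Dawid (1973) and Pericchi and Smith (1992). Our stability lemma adapts the relative entropy argument of Boyen and Koller (1998). The error decomposition modifies the usual telescoping sum (Del Moral and Guionnet (2001)). The variance bound is in the spirit of $L^1$ density estimation (Devroye and Györfi (1985)).

Section 2 introduces the filters and proves stability. Section 3 develops the two-sided bound, and Section 4 applies it to specific dynamics. Section 5 discusses the scope of the results, and Section 6 contains the longer proofs.

## 2 Preliminaries on filtering

### 2.1 The exact and Monte Carlo recursions

Let $q(x,x')=p_U(x'-a(x))$ and $g_i(x)=p_V(Y_i-x)$. Define

$$Q\pi=\int\pi(x)q(x,\cdot)\,dx,\qquad B(\pi,g)=\frac{\pi g}{\int\pi g},\qquad F_i\pi=B(Q\pi,g_i).$$

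Then $p_{i|i}=F_ip_{i-1|i-1}$. We write $F_{s:i}=F_s\cdots F_{i+1}$, with $F_{s:s}$ the identity. The RMC filter draws $x_{i-1}^1,\dots,x_{i-1}^n$ independently from $\hat p_{i-1|i-1}$ and sets

$$\hat p_{i|i}=B\Big(\frac1n\sum_{j=1}^nq(x_{i-1}^j,\cdot),\,g_i\Big).$$

Both recursions start at $p_0$, and we put $Y_0=0$.

Let $\mathcal G_i$ be generated by $Y_1,\dots,Y_i$ and the samples used to form $\hat p_{1|1},\dots,\hat p_{i|i}$. Given $\mathcal G_i$, the state $X_i$ has density $p_{i|i}$, and the next sample $(x_i^j)_j$ is independent of $Y_{i+1}$.

### 2.2 Conditions on the noise

The following conditions are in force throughout.

**(N1)** $p_U(u)=p_U(0)e^{-H(|u|)}$ with $H\in C^1[0,\infty)$ and $\liminf_{t\to\infty}tH'(t)>1$. There are a non-increasing $h:[0,\infty)\to(0,\infty)$ and a constant $c_0>0$ such that $0\le H'\le h$ on $[0,\infty)$ and $H'\ge c_0h$ on $[1,\infty)$.

**(N2)** $p_V$ is positive, even, $C^1$, and non-increasing on $[0,\infty)$, and $Ee^{\lambda|V_1|}<\infty$ for every $\lambda$.

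**(N3)** $\log(p_0/p_V)$ is Lipschitz.

Condition (N1) holds for Student densities, for $p_U\propto(1+|u|)^{-1-\alpha}$ with $\alpha>0$, and for $p_U\propto\exp\{-(1+|u|)^\gamma\}$ with $0<\gamma\le1$. For these densities and Lipschitz $a$, conditions (N2)–(N3) imply conditions (C1)–(C4) of Lei and Bickel (2013).

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p_U,p_V,p_0$, and the constant $K$ of Section 3. The notation $\asymp$ means that the ratio of the two sides lies between two such constants.

By (N1), $t^{1+\eta}p_U(t)$ is eventually non-increasing for some $\eta\in(0,1)$. Hence

$$p_U(u)\le C(1+|u|)^{-1-\eta},\qquad \int_t^\infty p_U\le Ct\,p_U(t)\quad(t\ge1). \tag{2.1}$$

For $t\ge1$ we have $\max\{h(1),H(t)\}\le\int_0^th\le h(0)+H(t)/c_0$, so

$$\psi(t)\asymp\frac1t\int_0^th\qquad(t\ge1). \tag{2.2}$$

The average on the right is non-increasing in $t$, and the integral is increasing. Thus $\psi$ is bounded, $\psi(t')\le C\psi(t)$ for $t'\ge t\ge1$, and

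$$\psi(t')\le C\max(t/t',t'/t)\,\psi(t)\qquad(t,t'>0). \tag{2.3}$$

### 2.3 Stability for arbitrary dynamics

Fix $L\ge h(0)$ that is also a Lipschitz constant in (N3). Let $\mathcal P_y$ consist of the densities $\pi$ of the form

$$\pi(y+v)\propto p_V(v)e^{\phi_\pi(v)},$$

where $\phi_\pi$ is $L$-Lipschitz and $\phi_\pi(0)=0$. Every $\pi\in\mathcal P_y$ satisfies

$$c\,p_V(v)e^{-L|v|}\le\pi(y+v)\le C\,w(v),\qquad w(v):=p_V(v)e^{L|v|}. \tag{2.4}$$

Any mixture of translates of $p_U$ has an $L$-Lipschitz logarithm. Therefore $p_{i|i}$, $\hat p_{i|i}$, and $F_i\hat p_{i-1|i-1}$ all belong to $\mathcal P_{Y_i}$, whatever the map $a$. Also $g_i\in\mathcal P_{Y_i}$ and $p_0\in\mathcal P_0$.

On $\mathcal P_y$ we use the metric

$$\Delta(\pi,\nu)=\Big(\int(\phi_\pi-\phi_\nu)^2w\Big)^{1/2},$$

which is bounded by a constant. Let $\pi_t\in\mathcal P_y$ correspond to $(1-t)\phi_\pi+t\phi_\nu$. Taylor's formula for the logarithm of its normalizing constant, together with (2.4), bounds the relative entropy:

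$${\rm KL}(\pi\|\nu)=\int_0^1(1-t)\,{\rm Var}_{\pi_t}\Big(\log\frac\nu\pi\Big)dt\le C\Delta(\pi,\nu)^2. \tag{2.5}$$

**Lemma 1.** *There is $\rho\in(0,1)$, depending only on $p_U,p_V,p_0$, with the following property. For every measurable $a$, all $i\le s$, and all $\mathcal G_i$-measurable $\pi,\nu\in\mathcal P_{Y_i}$,*

$$E\big[\|F_{s:i}\pi-F_{s:i}\nu\|_{\rm tv}\mid\mathcal G_i\big]\le C\rho^{s-i}\Delta(\pi,\nu).$$

*Proof.* The operator $F_j$ can be applied in two stages. First condition the law of $X_{j-1}$ on $Y_j$. Then apply the Markov kernel $M_j(x,\cdot)=B(q(x,\cdot),g_j)$.

By the chain rule, the first stage does not increase the expected relative entropy of two laws, provided $Y_j$ is generated under the first law. For the second stage, every $M_j(x,\cdot)$ lies in $\mathcal P_{Y_j}$. By (2.4), these densities share a component of constant mass $\epsilon\in(0,1)$. Joint convexity and the data processing inequality then show that $M_j$ contracts relative entropy by the factor $1-\epsilon$.

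Fix $\pi,\nu$, and let $E_\pi$ refer to the model started from $X_i\sim\pi$. Let $Z=\|F_{s:i}\pi-F_{s:i}\nu\|_{\rm tv}$. Iteration and Pinsker's inequality give

$$E_\pi Z^2\le2(1-\epsilon)^{s-i}\,{\rm KL}(\pi\|\nu).$$

The actual conditional law of $X_i$ is $p_{i|i}$, so

$$E[Z\mid\mathcal G_i]=E_\pi\Big[Z\,\frac{p_{i|i}(X_i)}{\pi(X_i)}\Big]\le(E_\pi Z^2)^{1/2}\Big(\int\frac{p_{i|i}^2}{\pi}\Big)^{1/2}.$$

The last factor is bounded by (2.4) and (N2). Now use (2.5) and take $\rho=\sqrt{1-\epsilon}$. □

## 3 Two-sided bounds for recursive Monte Carlo filters

We describe the local stretching of $a$ by a function $\Lambda:\mathbb R\to[1,\infty)$ and a constant $K\ge1$.

**(D1)** $\log\Lambda$ is $K$-Lipschitz, and $a$ is locally Lipschitz with $|a'|\le K\Lambda$ almost everywhere.

**(D2)** There is a possibly empty interval $N$, of length at most $K$, on which $\Lambda\le K$. Up to a countable set, $\mathbb R\setminus N$ is a disjoint union of open intervals $J$ of length at least $1/2$. On each $J$, the map $a$ is $C^2$, with $|a'|\ge\Lambda/K$ and $|a''|\le K\Lambda$.

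Together these imply $\Lambda\asymp1+|a'|$ almost everywhere. The interval $N$ accommodates critical points, and the intervals $J$ accommodate folds.

### 3.1 The error of a single step

The three lemmas below are proved in Section 6.1. The first says that $a$ spreads a filter over about $\Lambda$ unit cells.

**Lemma 2.** *Let $\pi\in\mathcal P_y$ and $A=\Lambda(y)$, and let $\mu$ be the image of $\pi$ under $a$.*

*(a) Under (D1), $\sum_{l\in\mathbb Z}\mu([l,l+1))^{1/4}\le CA^{3/4}$.*

*(b) Under (D1)–(D2), $\int|(Q\pi)'|\le C/A$, and $\mu([z-r,z+r])\le C(1+r)/A$ for all $z$ and all $r\ge0$.*

*(c) Under (D1)–(D2), $\mu(dz)\ge cA^{-1}dz$ on an interval $I$ of length $4\delta A$. Here $\delta\in(0,1)$ is a constant, and $I$ depends on $y$ but not on $\pi$.*

With many particles, we compare the RMC update with the exact update of the same input. With few, we compare it directly with the optimal filter.

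**Lemma 3.** *Let $i\ge1$ and $A=\Lambda(Y_{i-1})$.*

*(a) Under (D1), $E[\Delta(\hat p_{i|i},F_i\hat p_{i-1|i-1})\mid\mathcal G_{i-1}]\le C\sqrt{A/n}$.*

*(b) Under (D1)–(D2), $E[\Delta(\hat p_{i|i},p_{i|i})\mid\mathcal G_{i-1}]\le C\psi(A/n)$ on the event $\{A>n\}$.*

The matching lower bound comes from the last sampling step alone.

**Lemma 4.** *Under (D1)–(D2), for $i\ge1$ and $A=\Lambda(Y_{i-1})$,*

$$E\big[\|\hat p_{i|i}-p_{i|i}\|_{\rm tv}\mid\mathcal G_{i-1}\big]\ge c\,\psi(A/n).$$

### 3.2 The time-uniform error

**Theorem 5.** *Consider model (1.1) under (N1)–(N3), and let $n,s\ge1$.*

*(a) Under (D1), $\ \mathcal E(n)\le C\sup_{i\ge0}E\min\{1,\sqrt{\Lambda(X_i)/n}\}$.*

*(b) Under (D1)–(D2),*

$$c\,E\psi\Big(\frac{\Lambda(X_{s-1})}n\Big)\le e_s(n)\le C\sum_{i=1}^s\rho^{s-i}E\psi\Big(\frac{\Lambda(X_{i-1})}n\Big).$$

*In particular, (1.4) holds.*

*Proof.* For (b), let $p_i^*=p_{i|i}$ if $\Lambda(Y_{i-1})>n$, and $p_i^*=F_i\hat p_{i-1|i-1}$ otherwise. Put $\varepsilon_i=\|F_{s:i}\hat p_{i|i}-p_{s|s}\|_{\rm tv}$, so that $\varepsilon_0=0$ and $E\varepsilon_s=e_s(n)$. The density $F_{s:i}p_i^*$ equals either $p_{s|s}$ or $F_{s:i-1}\hat p_{i-1|i-1}$. In both cases,

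$$\varepsilon_i\le\varepsilon_{i-1}+\|F_{s:i}\hat p_{i|i}-F_{s:i}p_i^*\|_{\rm tv}.$$

Summing and applying Lemma 1 gives

$$e_s(n)\le C\sum_{i=1}^s\rho^{s-i}E\Delta(\hat p_{i|i},p_i^*).$$

Lemmas 3 and 4 now prove (b) with $Y$ in place of $X$.

By (2.3) and (D1), for $i\ge1$ the ratio $\psi(\Lambda(Y_i)/n)/\psi(\Lambda(X_i)/n)$ lies between $ce^{-K|V_i|}$ and $Ce^{K|V_i|}$. Since $V_i$ is independent of $X_i$, the two expectations are comparable. The same holds for $i=0$, because $Y_0=0$ and $X_0$ has all exponential moments.

For (a), always take $p_i^*=F_i\hat p_{i-1|i-1}$. Use Lemma 3(a) and the boundedness of $\Delta$, and pass from $Y$ to $X$ in the same way. □

## 4 Functional autoregressive models

We begin with Lipschitz dynamics, the setting of (1.2).

**Theorem 6.** *Assume (N1)–(N3), and let $A\ge1$. If $a$ is $A$-Lipschitz, then $\mathcal E(n)\le C\sqrt{A/n}$. If $a(x)=Ax$ or $a(x)=A\,{\rm dist}(x,\mathbb Z)$, then*

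$$c\,\psi(A/n)\le e_s(n)\le C\psi(A/n)\qquad\text{for all }s,n\ge1.$$

*The constants depend only on $p_U,p_V,p_0$.*

*Proof.* Apply Theorem 5 with $\Lambda\equiv A$, $K=1$, and $N=\emptyset$. □

Under (N1)–(N3), the tail term in (1.2) can therefore be removed, and $\sqrt{A/n}$ is the best possible bound for $n\ge A$. The second map in Theorem 6 is bounded, so the behavior for $n<A$ does not require an unstable state process.

**Example 7.** Let $p_U$ be a Student density and $A\ge2$. For either map in Theorem 6,

$$e_s(n)\asymp\begin{cases}(n/A)\log(eA/n),&1\le n\le A,\\ \sqrt{A/n},&n\ge A.\end{cases}$$

For $n\le A$ we have $\log(eA)\le\log(eA/n)\log(en)$, and so $e_s(n)/e_s(1)\ge cn/\log(en)$. For $n\ge A$ the ratio is at least $cA^{3/2}/(\sqrt n\log A)$. Hence, at every time $s$,

$$e_s(n)>e_s(1)\qquad\text{whenever } C\le n\le cA^3/\log^2A.$$

For $p_U\propto\exp\{-(1+|u|)^\gamma\}$, the error for $n\le A$ is of order $(n/A)^{1-\gamma}$. The advantage of small samples shrinks as the tail gets lighter. For Laplace noise it is at most a constant factor.

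Once the slope is unbounded, a single model can have infinitely many bad sample sizes, and these can be prescribed.

**Theorem 8.** *Assume (N1)–(N3). Let $\omega:[0,\infty)\to[2,\infty)$ be non-decreasing and unbounded, and let $\mathcal S$ be an infinite set of positive integers containing $1$. There is an odd, continuous, piecewise linear map $a$, with $2\le a'(x)\le\omega(|x|)$ almost everywhere, such that*

$$\mathcal E(n)\asymp\sup_{j\in\mathcal S}\psi(2^j/n)\qquad(n\ge1).$$

If $\mathcal S$ contains all positive integers, then $\inf_n\mathcal E(n)>0$. If $\mathcal S$ is the set of squares and $H(t)=o(t)$, then $\mathcal E(n)\to0$ along $n=2^{j^2+j}$, while $\mathcal E(n)\ge c$ along $n=2^{j^2}$. In all these models the optimal filter is exponentially stable in the sense of Lemma 1.

Polynomial dynamics behave differently. At any given time, the state is unlikely to be in the region where the slope is comparable to $n$.

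**Theorem 9.** *Assume (N1)–(N3), and let $a$ be a polynomial of degree $d\ge2$. With constants that also depend on $a$,*

$$\mathcal E(n)\asymp\frac{\mathcal K_n}{\log n},\qquad\mathcal K_n:=\int_1^n\frac{1+H(t)}{t^2}\,dt\qquad(n\ge2).$$

*In particular, $\mathcal E(n)\to0$ if and only if $Ee^{\lambda|U_1|}=\infty$ for every $\lambda>0$. Always $\mathcal E(n)\ge c/\log n$, and $\mathcal E(n)\asymp1/\log n$ if and only if*

$$\int\frac{-\log p_U(u)}{1+u^2}\,du<\infty.$$

The last condition is Krein's, familiar from the moment problem.

In Theorems 8 and 9 the state escapes to infinity. The next example has a tight state process and a rate that does depend on the tail index.

**Example 10.** Let $p_U\propto(1+|u|)^{-1-\alpha}$ and $a(x)=(1+\lfloor|x|\rfloor)\,{\rm dist}(x,\mathbb Z)$. Then (D1)–(D2) hold with $\Lambda(x)=1+|x|$ and $K=2$. Since $|a(x)|\le(1+|x|)/2$,

$$|X_s|\le1+|X_0|+\sum_{0\le j<s}2^{-j}|U_{s-j}|.$$

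The sum can exceed $4t$ only if $|U_{s-j}|>(3/2)^jt$ for some $j$. Hence $\sup_sP(|X_s|>t)\le Ct^{-\alpha}$. In the other direction, $X_1$ has density at least $c(1+|x|)^{-1-\alpha}$. Theorem 5(a) and the lower bound in Theorem 5(b) give

$$\mathcal E(n)\asymp n^{-1/2}\int_1^nt^{-1/2-\alpha}\,dt\qquad(n\ge2).$$

The rate is $n^{-\alpha}$ for $\alpha<1/2$, $n^{-1/2}\log n$ for $\alpha=1/2$, and $n^{-1/2}$ for $\alpha>1/2$.

## 5 Final remarks

The accuracy of small samples concerns the density $\hat p_{s|s}$, which is the object in (1.2). It does not extend to the empirical measure of the particles. The lower bounds, on the other hand, do not depend on the strength of the total variation norm. The proof of Lemma 4 uses only the estimate of the single probability $P(X_s>Y_s\mid Y_1,\dots,Y_s)$.

Our upper bounds require more regularity than those of Lei and Bickel (2013), who also allow a nonlinear observation function and observation noise without exponential moments. We have not treated those cases, Gaussian state noise, or higher dimensions. The lower bounds are for the RMC filter with independent sampling, and other algorithms may do better.

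## 6 Proofs

### 6.1 Proofs for Section 3

*Proof of Lemma 2.* (a) By (D1), $|a(y+v)-a(y)|\le KA|v|e^{K|v|}$. So (2.4) gives $\int|z-a(y)|^6\mu(dz)\le CA^6$. Put $\mu_l=\mu([l,l+1))$ and $\lambda_l=1+|l-a(y)|/A$. Then $\sum\mu_l\lambda_l^6\le C$ and $\sum\lambda_l^{-2}\le CA$. By Hölder's inequality,

$$\sum\mu_l^{1/4}\le\Big(\sum\mu_l\lambda_l^6\Big)^{1/4}\Big(\sum\lambda_l^{-2}\Big)^{3/4}\le CA^{3/4}.$$

(b) Integration by parts and (N2) show that $|p_V'|$ has all exponential moments. Moreover, $|\pi'(y+v)|\le C(p_V+|p_V'|)(v)e^{L|v|}$ and $1/\Lambda(y+v)\le e^{K|v|}/A$. Hence

$$\int\frac{\pi+|\pi'|}{\Lambda}\le\frac CA. \tag{6.1}$$

In particular, the image $\mu_*$ of the restriction of $\pi$ to $N$ has mass at most $K\int\pi/\Lambda\le C/A$.

On each $J$ the map $a$ is strictly monotone. Put $b=\pi/|a'|$ there, so that $b+|b'|\le C(\pi+|\pi'|)/\Lambda$. The image of the restriction of $\pi$ to $J$ has a density $m_J$, equal to $b\circ(a|_J)^{-1}$ on $a(J)$ and zero elsewhere. Because $J$ has length at least $1/2$, the variation of the function $m_J$ over $\mathbb R$ is at most

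$$\int_J|b'|+2\sup_Jb\le3\int_J|b'|+4\int_Jb.$$

By (6.1), both the variation and the supremum of $m=\sum_Jm_J$ are at most $C/A$. The two claims follow from $\mu(dz)=m(z)dz+\mu_*(dz)$, $Q\pi=\mu*p_U$, and $\int|p_U'|\le L$.

(c) The interval $[y,y+K+1]$ meets some $J$. So $J$ contains an interval $J_0$ of length $1/2$ lying within distance $K+2$ of $y$. On $J_0$ we have $\pi\ge c$ and $|a'|\asymp A$. Thus $a(J_0)$ has length at least $cA$, and $m_J\ge c/A$ on it. □

In the next two proofs we condition on $\mathcal G_{i-1}$ and put $t=A/n$. The points $Z_j=a(x_{i-1}^j)$ are independent of each other and of $Y_i$. Their common law $\mu$ is the image of $\hat p_{i-1|i-1}$ under $a$. Let

$$f=Qp_{i-1|i-1},\qquad\tilde f=\mu*p_U,\qquad\hat f=\frac1n\sum_jp_U(\cdot-Z_j).$$

All three have $L$-Lipschitz logarithms. The density of $Y_i$ is $f*p_V\le Cf$.

*Proof of Lemma 3.* (a) Let $r=\hat f/\tilde f$ and

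$$S(y)^2=\tilde f(y)^{-2}\int p_U(y-z)^2\mu(dz).$$

Then $E(r(y)-1)^2\le S(y)^2/n$ and $S(y+v)\le e^{2L|v|}S(y)$. We claim that

$$|\log r(y+v)-\log r(y)|\le2e^{2L|v|}\big(|r(y+v)-1|+|r(y)-1|\big). \tag{6.2}$$

If $r(y)\ge1/2$, both values of $r$ are at least $e^{-2L|v|}/2$, and the mean value theorem applies. Otherwise the left side is at most $2L|v|$ and the right side is at least $e^{2L|v|}$.

When $Y_i=y$, the distance $\Delta(\hat p_{i|i},F_i\hat p_{i-1|i-1})$ is the $L^2(w)$ norm of the left side of (6.2). Its expectation over the particles is therefore at most $CS(y)/\sqrt n$. It remains to prove $\int fS\le C\sqrt A$.

By Hölder's inequality,

$$\int fS\le\Big(\int f^3\tilde f^{-2}\Big)^{1/3}\Big(\int\tilde fS^{3/2}\Big)^{2/3}. \tag{6.3}$$

Jensen's inequality and (2.4) give $\int f^3\tilde f^{-2}\le\int p_{i-1|i-1}^3\,\hat p_{i-1|i-1}^{-2}\le C$.

For each cell with $\mu_l=\mu([l,l+1))>0$, set

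$$\beta_l(y)=\tilde f(y)^{-1}\int_{[l,l+1)}p_U(y-z)\mu(dz).$$

Then $0\le\beta_l\le1$ and $\int\tilde f\beta_l=\mu_l$. On a cell, $p_U(y-z)$ varies by a factor of at most $e^L$, so $S^2\le e^L\sum\beta_l^2/\mu_l$. Subadditivity of $x^{3/4}$ gives $S^{3/2}\le C\sum\beta_l\mu_l^{-3/4}$. By Lemma 2(a),

$$\int\tilde fS^{3/2}\le C\sum\mu_l^{1/4}\le CA^{3/4}.$$

Substitution in (6.3) proves (a).

(b) We show that both filters are close to $g_i$. Let $W(u)=(\int_{|v|\ge|u|}w)^{1/2}$, which decays faster than any exponential. For $f_0\in\{f,\hat f\}$, Minkowski's integral inequality gives

$$\Delta(B(f_0,g_i),g_i)\le\int W(u)\,|(\log f_0)'(Y_i+u)|\,du. \tag{6.4}$$

For $f_0=f$, use $f(y)\le e^{L|u|}f(y+u)$ and Lemma 2(b) to get

$$E\Delta(p_{i|i},g_i)\le C\int W(u)e^{L|u|}du\int|f'|\le\frac CA\le C\psi(t).$$

For $f_0=\hat f$, let $D(x)=\min_j|x-Z_j|$. Condition (N1) gives $|(\log\hat f)'(x)|\le h(D(x))$ for almost every $x$. Lemma 2(b) and a union bound give $P(D(x)\le r)\le C(1+r)/t$. For $\lambda\ge h(t)$, the set $\{h>\lambda\}$ is an initial interval of some length $r_\lambda\le t$. Therefore, uniformly in $x$,

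$$Eh(D(x))\le h(t)+\frac Ct\int_{h(t)}^{h(0)}(1+r_\lambda)\,d\lambda\le h(t)+\frac Ct\Big(h(0)+\int_0^th\Big)\le C\psi(t).$$

By (6.4), $E\Delta(\hat p_{i|i},g_i)\le C\psi(t)$. The triangle inequality finishes the proof. □

*Proof of Lemma 4.* Define

$$k=p_U*p_V,\qquad\tau(z)=\int_0^\infty p_V(v)\{p_U(z-v)-p_U(z+v)\}\,dv.$$

The function $k$ is even, and $k\asymp p_U$. The function $\tau$ is odd, positive on $(0,\infty)$, and satisfies $|\tau|\le k$. For $z\ge2$ the expression in braces is non-negative, and for $v\le1$ it is at least $p_U(z-v)-p_U(z)\ge c_0v\,h(z)p_U(z)$. Thus

$$\tau(z)\ge c\,h(z)k(z)\qquad(z\ge2). \tag{6.5}$$

The interval $I$ of Lemma 2(c) serves both $p_{i-1|i-1}$ and $\hat p_{i-1|i-1}$. On its middle half, the density of $Y_i$ is at least $cA^{-1}\int_{-\delta}^\delta k$. So $Y_i$ falls there with probability at least $c$, and it suffices to prove the bound given $Y_i=y$ for such $y$.

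The independent variables $\zeta_j=Z_j-y$ then satisfy

$$P(\zeta_j\in dz)\ge cA^{-1}dz\quad\text{on }[-\delta A,\delta A]. \tag{6.6}$$

By Lemma 2(b), their law gives mass at most $C/A$ to each unit interval. With (2.1) and the monotonicity of $p_U$, this yields, for $R\ge1$,

$$P(|\zeta_j|\le R)\le\frac{CR}A,\qquad Ek(\zeta_j)\le\frac CA,\qquad E[k(\zeta_j);|\zeta_j|>R]\le\frac{CR\,p_U(R)}A. \tag{6.7}$$

Test both filters against ${\rm sgn}(x-y)$. The optimal filter gives a fixed number $\theta\in[-1,1]$. The RMC filter gives

$$T=\frac{\sum_j\tau(\zeta_j)}{\sum_jk(\zeta_j)}.$$

It is enough to show that $E|T-\theta|\ge c\psi(t)$. By (6.7), we can choose a constant $\delta_1\in(0,\delta]$ such that $nP(|\zeta_1|\le\delta_1t)\le1/4$ whenever $\delta_1t\ge1$. There are two cases.

1. $t\ge4/\delta_1$.

   Put $R=\delta_1t$, so that $4\le R\le\delta A$, and let $\Gamma=\sum_{j\ge2}k(\zeta_j)$. By (6.7) and Markov's inequality, for a large constant $C_1$ the event
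   $$G=\{|\zeta_j|>R\text{ for all }j\ge2,\ \ \Gamma\le C_1p_U(R)\}$$
   has probability at least $1/2$. It is certain when $n=1$.

   On $G$, for $z\in[2,R]$, we have $\Gamma\le Ck(z)$. Changing $\zeta_1$ from $-z$ to $z$ leaves the denominator of $T$ unchanged. By (6.5), it increases $T$ by
   $$\frac{2\tau(z)}{k(z)+\Gamma}\ge c\,h(z).$$
   The two corresponding values of $|T-\theta|$ therefore sum to at least $ch(z)$.

   The $n$ events that $\zeta_j$ is the only point in $[-R,R]$ are disjoint. By exchangeability, (6.6), and (2.2),
   $$E|T-\theta|\ge\frac{cn}A\int_2^Rh\ge\frac ct\int_0^th\ge c\psi(t).$$
   The middle step uses $R\ge4$ and $\int_0^Rh\ge\delta_1\int_0^th$.

2. $t<4/\delta_1$.

   The variables $\xi_j=\tau(\zeta_j)-\theta k(\zeta_j)$ are i.i.d. and bounded by a constant. Since $\tau k$ is odd, (6.6) gives
   $$E\xi_j^2\ge\frac cA\int_{-\delta}^\delta(\tau-\theta k)^2\ge\frac cA\int_{-\delta}^\delta\tau^2.$$
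   Let $\Sigma=\sum\xi_j$ and $\sigma^2=E\Sigma^2$. Then $\sigma^2\ge nE\xi_1^2\ge c/t$, which is bounded away from zero in this case.

   The fourth central moment of $\Sigma$ is at most $3({\rm Var}\,\Sigma)^2+C\,{\rm Var}\,\Sigma$, so $E\Sigma^4\le C\sigma^4$. The Paley–Zygmund inequality gives $P(|\Sigma|\ge\sigma/2)\ge c_2$ for a constant $c_2>0$.

   By (6.7) and Markov's inequality, $\sum k(\zeta_j)\le C/t$ with probability at least $1-c_2/2$. When both events occur, $|T-\theta|=|\Sigma|/\sum k(\zeta_j)\ge c\sqrt t$. Hence $E|T-\theta|\ge c\psi(t)$. □

### 6.2 Proof of Theorem 8

We choose $0=R_1<R_2<\cdots$ with $R_{j+1}-R_j\ge1$, and with equality when $j\notin\mathcal S$. Let $a$ be the continuous odd map with slope $2^j$ on $R_j<|x|<R_{j+1}$. Let $\Lambda$ be even, with $\Lambda(R_j)=2^j$ and $\log\Lambda$ linear between these points. Then (D1)–(D2) hold with $K=2$.

Since $a$ is increasing with slope at least $2$, the density of $X_s$ is bounded by $2^{-s}\|p_0\|_\infty$, whatever the choice of the $R_j$.

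Let $j<j'$ be consecutive elements of $\mathcal S$, and suppose that $R_1,\dots,R_j$ have been chosen. Take $s_j$ so large that

$$2(R_j+j')\,2^{-s_j}\|p_0\|_\infty\le2^{-j'}. \tag{6.8}$$

Then take $R_{j+1}\ge R_j+1$ so large that $\omega(R_{j+1})\ge2^{j'}$ and

$$P\Big(\max_{s\le s_j}|X_s|\ge R_{j+1}\Big)\le2^{-j'}. \tag{6.9}$$

This is possible because, until it leaves $(-R_{j+1},R_{j+1})$, the state agrees with the process whose map keeps slope $2^j$ on all of $|x|>R_j$. The points up to $R_{j'}$ are now determined, and the construction continues. It ensures $a'(x)\le\omega(|x|)$.

By (6.8) and (6.9), $P(a'(X_{s_j})=2^j)\ge1/2$. So (1.4) gives $\mathcal E(n)\ge c\psi(2^j/n)$ for every $j\in\mathcal S$.

For the upper bound, the set where $2^j<a'<2^{j'}$ has length at most $2j'$ and lies in $\{|x|\ge R_{j+1}\}$. The state is in this set with probability at most $2^{-j'}$, by (6.9) when $s\le s_j$ and by (6.8) when $s>s_j$. Hence, for $2^j\le n\le2^{j'}$,

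$$\sup_sE\psi(a'(X_s)/n)\le\psi(2^j/n)+C\psi(2^{j'}/n)+C2^{-j'}.$$

Since $2^{-j'}\le\psi(2^j/n)$, the claim follows from (1.4) for $n\ge2$. For $n=1$, use $\mathcal E(1)\le2$ and $1\in\mathcal S$. □

### 6.3 Proof of Theorem 9

In this section constants may depend on $a$. Conditions (D1)–(D2) hold with $\Lambda(x)=(1+|x|)^{d-1}$ and $N$ a large symmetric interval. By Theorem 5, it remains to control the law of $\log|X_s|$.

**Lemma 11.** *There is a constant $\ell_0$ with the following properties.*

*(a) $P(\ell\le\log|X_s|\le\ell+1)\le C/\ell$ for all $s\ge0$ and $\ell\ge\ell_0$.*

*(b) For each $\ell_*\ge\ell_0$ there is a time $s$ such that $P(\ell\le\log|X_s|\le\ell+1)\ge c/\ell_*$ for all $\ell\in[\ell_*,2\ell_*]$.*

*Proof.* **Part I: regular steps.** Put $\beta=d/(1+\eta/2)$, with $\eta$ as in (2.1). Call a step from $x$ to $x_+=a(x)+u$ *regular* if $|x|\ge R$ and $|u|\le|x|^\beta$, where $R\ge e$ is a large constant. Since $\beta<d$, regular steps satisfy, uniformly,

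$$|x_+|\ge|x|^{3/2},\qquad\frac{\log|x_+|}{d\log|x|}=1+O\Big(\frac1{\log|x|}\Big),\qquad\frac1d\cdot\frac{xa'(x)}{x_+}=1+O\Big(\frac1{\log|x|}\Big). \tag{6.10}$$

For fixed $u$, the quantity $xa'(x)/x_+$ is the derivative of $\log|x_+|$ with respect to $\log|x|$. So on each of the two half-lines where the step is regular, $x_+$ has constant sign and $|x_+|$ increases to infinity with $|x|$.

Fix $r\ge0$, noise values $u_1,\dots,u_r$, and a sign. By induction, the values $\lambda\ge\log R$ for which all $r$ steps from $x=\pm e^\lambda$ are regular form a half-line. On it, let $\Phi(\lambda)$ be the logarithm of the modulus of the final state. Along such a run, the error terms in (6.10) sum to $O(1/\log R)$. For large $R$ we therefore have

$$\tfrac12d^r\lambda\le\Phi(\lambda)\le2d^r\lambda,\qquad\tfrac12d^r\le\Phi'(\lambda)\le2d^r. \tag{6.11}$$

By (2.1), we may also take $R$ so large that

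$$G=\{|U_j|\le R^{\beta(3/2)^{j-1}}\text{ for all }j\ge1\}$$

has probability at least $1/2$. On $G$, every step is regular if $|X_0|\ge R$. Set $\ell_0=2\log R$.

**Part II: the lower bound.** Choose $s\ge0$ with $2d^s\log R\le\ell_*<2d^{s+1}\log R$. Fix the noise in $G$, and let $X_0=e^\lambda$ with $\lambda\in[\log R,12d\log R]$. By (6.11) with $r=s$, the range of $\Phi$ covers $[\ell_*,3\ell_*]$, and $\Phi'\le\ell_*$. So for $\ell\in[\ell_*,2\ell_*]$, the preimage of $[\ell,\ell+1]$ has length at least $1/\ell_*$. The function $e^\lambda p_0(e^\lambda)$ is bounded away from zero on this fixed range of $\lambda$, and $X_0$ is independent of the noise. This proves (b).

**Part III: the upper bound.** Let step $j$ be the step from $X_{j-1}$ to $X_j$, and count time $0$ as an irregular step. Let $f_j$ be the sub-probability density of $X_j$ on the event that step $j$ is irregular. We claim that

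$$f_j(x)\le\frac{\epsilon_j}{|x|\log|x|}\quad(|x|\ge R),\qquad\text{with }\sum_j\epsilon_j<\infty. \tag{6.12}$$

For $j=0$, the bound holds because $p_0$ decays exponentially, by (2.4) and (N2).

For an irregular step from $z$ to $x=a(z)+u$, we have $1+|z|\le C(1+|u|)^{1/\beta}$. It follows that $|x|\le C(1+|u|)^{1+\eta/2}$. By (2.1),

$$|x|\log|x|\;p_U(u)\le C(1+|u|)^{-\eta/4}\le C(1+|z|)^{-\beta\eta/4}.$$

So for $j\ge1$ we can take $\epsilon_j=CE(1+|X_{j-1}|)^{-\beta\eta/4}$.

From any state, with probability at least $P(U_1\ge R)/2$, the next state has modulus at least $R$ and all later steps are regular. By the strong Markov property, the total number of irregular steps has a geometric tail, and hence a finite mean. From one irregular step until just before the next, the sum of $(1+|X_j|)^{-\beta\eta/4}$ is bounded by a constant, by the first part of (6.10). Thus $\sum\epsilon_j<\infty$, which proves (6.12).

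Now split the event in (a) according to the last irregular step $j\le s$. On this event $|X_j|\ge R$. Condition on $U_{j+1},\dots,U_s$, which are independent of the history up to time $j$, and use (6.11) with $r=s-j$. It gives $1/\lambda\le4\Phi'(\lambda)/\Phi(\lambda)$. So the starting points whose run is regular and ends with $\Phi\in[\ell,\ell+1]$ have measure at most $8/\ell$ under $dx/(|x|\log|x|)$, counting both signs. By (6.12), the probability in (a) is at most $8\ell^{-1}\sum_j\epsilon_j$. □

*Proof of Theorem 9.* We may assume that $n$ is large, since both sides are positive and finite for each $n\ge2$. Put $\ell_*=(\log n)/(d-1)$ and $\chi(\ell)=\psi(e^{(d-1)(\ell-\ell_*)})$. By (2.3), $\psi(\Lambda(x)/n)\asymp\chi(\log|x|)$ for $|x|\ge1$, and $\chi$ varies by a bounded factor on each unit interval. A change of variable gives

$$\int_{\ell_*}^{2\ell_*}\chi=\frac1{d-1}\int_1^n\psi(t)\frac{dt}t=\frac{\mathcal K_n}{d-1},\qquad\int_{-\infty}^{\ell_*}\chi\le2.$$

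Lemma 11(b) and Theorem 5 therefore give $\mathcal E(n)\ge c\mathcal K_n/\log n$.

For the upper bound, fix $s$ and split $E\psi(\Lambda(X_s)/n)$ according to the value of $\log|X_s|$.

- Values below $\ell_*/2$ contribute at most $Cn^{-1/4}$.
- Values in $[\ell_*/2,2\ell_*]$ contribute at most $C(1+\mathcal K_n)/\log n$, by Lemma 11(a).
- Values above $2\ell_*$ contribute at most $C\psi(n)\le C\mathcal K_n/\log n$, because $\psi(n)\le C\psi(t)$ on $[1,n]$.

Since $\mathcal K_n\ge1/2$, Theorem 5 gives $\mathcal E(n)\le C\mathcal K_n/\log n$.

Finally, $\mathcal K_n/\log n$ is the logarithmic average of $\psi$ over $[1,n]$. By (2.2), it tends to zero exactly when $h(t)\to0$. In that case $H(t)=o(t)$ and $U_1$ has no exponential moment. Otherwise $H$ grows linearly and $U_1$ has one. The sequence $\mathcal K_n$ is bounded exactly when Krein's integral is finite. □
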